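\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\play}{\mathcal{K}}
\newcommand{\act}{\mathcal{A}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\Op}{O_{\pr}}
\newcommand{\op}{o_{\pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\DeclareMathOperator{\sre}{\mathsf{SRE}}
\DeclareMathOperator{\opt}{\mathsf{OPT}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Random Walks and the Efficiency of Distributed\\
Power Allocation in Large Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
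We determine the Nash equilibrium of the power allocation game in a large parallel multiple access channel with Rayleigh gains, together with the fraction of the sum capacity that it delivers under single-user decoding. With equal powers and $\beta$ users per channel, a typical channel is divided among its users by the record values of a random walk with steps $+1$ and $-\beta$. At fixed noise power, the efficiency converges to the probability that the first record is at least $\beta$. This limit equals $1$ exactly when $1/\beta$ is an integer, vanishes for $\beta>1$, and is discontinuous at every rational $\beta\le1$. On $A$ channels, the replicator dynamics attain the same efficiency by time $\log^3A$.

These results follow from the exact solution of a random linear program. For arbitrary supplies and demands, and at every finite size, the optimal plan of the transportation problem with independent Gumbel profits has the same law as last-in-first-out matching along a uniformly random cyclic order. We also obtain the joint law of the optimal basis and the dual prices, and a closed formula for the expected optimum.
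\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the transmitters of a wireless network choose their powers without coordination, its performance is that of a Nash equilibrium. For the parallel multiple access channel (PMAC) with single-user decoding, Mertikopoulos, Belmega, Moustakas and Lasaulce \cite{MBML} showed that this equilibrium is almost surely unique and that the replicator dynamics find it. Three questions remain once the network is large: \emph{a}) how the equilibrium divides the spectrum; \emph{b}) what fraction of the sum capacity it delivers; and \emph{c}) whether users reach this performance in a time that scales well with their number.

Question (b) decides whether the simple receiver is worth using. The equilibrium maximizes the sum rate available under successive interference cancellation \cite{PBLD}, so the whole loss comes from channels that several users share. With finitely many users and a continuum of fading states, nothing is shared and nothing is lost \cite{CV,LE}. With $K$ users and $A$ channels, the active links form a forest \cite{MBML}. Hence at most $K-1$ channels are shared, but this says little unless $K\ll A$. For $K$ comparable to $A$, the simulations of \cite{MBML} show an efficiency near one if $A\ge K$, and a lower one otherwise. The related large-network results that we know of compare this game with, or replace it by, a game in which each user selects a single channel \cite{PLD,BL}.

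We answer (a)--(c) for independent Rayleigh gains and $K/A\to\beta$. The powers on a typical channel are the lengths into which the records of an explicit random walk cut the interval $[0,\beta]$ (Theorem~\ref{thm:local}). This gives the limiting efficiency (Theorem~\ref{thm:sre}), which learning attains in polylogarithmic time (Corollary~\ref{cor:learning}). For equal powers, the limit depends on the arithmetic of $\beta$ (Proposition~\ref{prop:psi}). A network with as many channels as users is asymptotically lossless, whereas one with slightly more channels loses about half of its capacity.

The equilibrium is close to the solution of a transportation problem with random profits. Exact results on such problems center on the assignment problem with exponential costs. Its $\zeta(2)$ limit was predicted in \cite{MP} and proved in \cite{Aldous}, its finite-size mean was established in \cite{LW,NPS}, and \cite{Wastlund} treats integer degree constraints. Here the marginals are arbitrary real numbers, links carry fractions of a user's power, and we need the plan as well as its value. We know of no earlier exact solution in this generality.

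Our main tool provides one: \emph{with Gumbel profits, the optimal plan is distributed as last-in-first-out matching of supplies and demands placed on a circle in random order} (Theorem~\ref{thm:exact}). Two ingredients of the proof have precedents. Conditioning on the optimal basis and exploiting lack of memory goes back to Karp and to Dyer, Frieze and McDiarmid \cite{DFM}. The trees that we meet are the weighted plane trees counted by Kochetkov \cite{Kochetkov}; we code them through Cartesian trees \cite{Vuillemin}, and claim no novelty for their enumeration. What is new is that the optimal basis is uniformly distributed over these plane trees, with explicit dual prices, and that this solves the game.

\paragraph*{Notational Conventions}
Users are indexed by $k\in\play$ and channels by $\alpha\in\act$. Both are called \emph{nodes}, indexed by $v$ or $w$, and there are $n=K+A$ of them. A \emph{link} is a pair $e=k\alpha$. We write $Y=\Op(\epsilon)$ if $Y/\epsilon$ is tight as $A\to\infty$, and $Y=\op(\epsilon)$ if $Y/\epsilon\to0$ in probability. A \emph{typical} node or channel is one chosen uniformly and independently of everything else. Finally, $\eta_j=\sum_{i=1}^j1/i$, and $\gamma$ is Euler's constant.

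\section{System Model}

\subsection{The Power Allocation Game}

We use the static model of \cite{MBML}, with unit bandwidths and a common noise power $\sigma^2$. A \emph{profile} $p$ assigns powers $p_{k\alpha}\ge0$ with $\sum_\alpha p_{k\alpha}=P_k$. If $g_{k\alpha}$ are the gains and $y_\alpha=\sum_kg_{k\alpha}p_{k\alpha}$, the rate of user $k$ and the potential of the game are
\begin{equation}
u_k(p)=\sum_\alpha\log\frac{\sigma^2+y_\alpha}{\sigma^2+y_\alpha-g_{k\alpha}p_{k\alpha}},
\qquad
\Phi(p)=-\sum_\alpha\log\big(1+y_\alpha/\sigma^2\big).
\end{equation}
The Nash equilibria are the minimizers of the convex function $\Phi$. For independent gains with a continuous law, there is almost surely one equilibrium $q$, and its support is a forest \cite[Theorem 1 and its proof]{MBML}. The sum capacity is $\Csum=-\Phi(q)$, and the \emph{sum-rate efficiency} of a profile is
\begin{equation}
\sre(p)=\Csum^{-1}\sum\nolimits_ku_k(p).
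\end{equation}

\subsection{Large Random Networks}

Fix $\beta>0$, put $K=\lfloor\beta A\rfloor$, and let $A\to\infty$. The gains are independent exponential variables of mean one. The budgets $P_k$ are independent of the gains, and are independent copies of a variable $P>0$ with $\ex P=1$ and $\ex P^2<\infty$. They may be taken to include path loss; \emph{equal powers} means $P\equiv1$.

A user's best gains are close to $\log A$, so the effective signal-to-noise ratio is
\begin{equation}
\rho=\sigma^{-2}\log A .
\end{equation}
We allow $\sigma$ to depend on $A$, provided that $\rho$ stays bounded away from zero.

\begin{definition}
A profile $p$, which may depend on the gains and budgets, is a \emph{near-equilibrium} if $\Phi(p)-\Phi(q)=\Op(A/\log^2A)$.
\end{definition}

The limits will be expressed through a random walk $R_0=0,R_1,R_2,\dots$ with independent steps
\begin{equation}\label{eq:walk}
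+P\ \text{ with probability }\frac{\beta}{1+\beta},
\qquad
-\beta\ \text{ with probability }\frac1{1+\beta}.
\end{equation}
The steps have mean zero, so the walk is almost surely unbounded in both directions \cite[Ch.~XII.2]{Feller}. A \emph{record} is a value $R_s$, $s\ge1$, larger than all earlier values. Let $H$ be the first record. The records cut $[0,\beta]$ into finitely many intervals, whose lengths we denote by $X=(X_1,\dots,X_N)$. Note that $N=1$ if and only if $H\ge\beta$.

\section{The Random Transportation Problem}

In this section $K$ and $A$ are arbitrary. Give each node a mass $m_v>0$, with $\sum_km_k=\sum_\alpha m_\alpha=M$. A \emph{plan} is a nonnegative matrix $x=(x_{k\alpha})$ with these row and column sums. Let
\begin{equation}
\opt=\max_x\sum\nolimits_e\xi_ex_e ,
\end{equation}
where the profits $\xi_e$ are independent with $\pr(\xi_e\le t)=\exp(-e^{-t})$. The \emph{signed mass} of a set of nodes is the mass of its users minus that of its channels. The masses are \emph{generic} if no nonempty proper subset has signed mass zero.

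\begin{definition}
Place the nodes on a circle in the order $v_1,\dots,v_n$. Let $S_j$ be the signed mass of $\{v_1,\dots,v_j\}$, with $S_0=S_n=0$, and extend both sequences periodically. The \emph{stack plan} of this cyclic order is given, for a user $v_i$ and a channel $v_j$ with $i<j<i+n$, by
\begin{equation}\label{eq:stack}
x_{v_iv_j}=\Big(\min_{i\le t<j}S_t-\max\{S_{i-1},S_j\}\Big)^+ .
\end{equation}
\end{definition}

In words, start where $S$ is smallest and go once around the circle. Each user puts his mass on a stack, and each channel takes its mass off the top. We then have (see Appendix~\ref{apx:exact} for the proof):

\begin{theorem}\label{thm:exact}
For all masses, the optimal plan is almost surely unique, and it has the law of the stack plan of a uniformly random cyclic order.

Suppose further that the masses are generic. Let $T$ be a spanning tree, with degrees $d_v$, which is the support of some plan. Then
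\begin{equation}\label{eq:treelaw}
\pr(\text{the optimal plan has support }T)=\frac{\prod_v(d_v-1)!}{(n-2)!}.
\end{equation}
Conditionally on this event, the profits can be represented as
\begin{equation}\label{eq:duallaw}
e^{-\xi_{k\alpha}}=\frac{G_kG_\alpha}{Z}+E_{k\alpha}\one\{k\alpha\notin T\},
\qquad Z=\sum\nolimits_\alpha G_\alpha,
\end{equation}
where $G_v\sim\mathrm{Gamma}(d_v,1)$ and $E_{k\alpha}\sim\mathrm{Exp}(1)$ are all independent.
\end{theorem}

\begin{remark}
The masses affect \eqref{eq:treelaw} only by deciding which trees are feasible. The numerator counts the plane embeddings of $T$, so summing \eqref{eq:treelaw} over $T$ recovers the count $(n-2)!$ of \cite{Kochetkov}. Up to an additive constant, the variables $-\log G_v$ are the optimal dual prices.
\end{remark}

The expected optimum can now be computed for all marginals.

\begin{corollary}\label{cor:value}
Let $\mu_s$ be the mean absolute signed mass of a uniformly random set of $s$ nodes. Then
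\begin{equation}\label{eq:value}
\ex\opt=M(\gamma+\eta_{n-2})-\frac n2\sum_{s=1}^{n-2}\left(\frac{\mu_{s+1}}{s(s+1)}+\frac{\mu_s}{s(n-s)}\right).
\end{equation}
\end{corollary}

For instance, \eqref{eq:value} gives $2\gamma+1$ and $3\gamma+5/2$ for the $2\times2$ and $3\times3$ assignment problems.

\section{Equilibrium Analysis}

\subsection{Division of the Spectrum}

The largest of many exponential gains have Gumbel fluctuations. These are small compared with $\log A$, so the concavity of the rates forces all channels to carry almost the same power. This suggests comparing the equilibrium with the optimal plan for supplies $P_k$ and equal demands. Appendix~\ref{apx:local} makes the comparison quantitative and proves the following answer to question (a).

\begin{theorem}\label{thm:local}
Let $p$ be a near-equilibrium and $\alpha$ a typical channel. There is a coupling with $X$ such that, after relabeling the users and padding $X$ with zeros,
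\begin{equation}\label{eq:local}
\sum_k\big|p_{k\alpha}-X_k\big|+\sum_k\Big|\frac{g_{k\alpha}p_{k\alpha}}{\log A}-X_k\Big|=\Op\Big(\frac1{\log A}\Big).
\end{equation}
For two independent typical channels, the same holds with independent copies of $X$.
\end{theorem}

\begin{remark}
The size of the error matters. At fixed noise power, an interferer whose power is of order $1/\log A$ is received at the level of the noise. It therefore costs the main user of the channel only a bounded number of nats.
\end{remark}

\subsection{Sum-Rate Efficiency}

We turn to question (b), with proofs in Appendix~\ref{apx:sre}. Put
\begin{equation}
\psi(\beta)=\pr(H\ge\beta).
\end{equation}

\begin{theorem}\label{thm:sre}
Let $p$ be a near-equilibrium. The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $\rho\to\infty$ and $\rho=O(\log A)$, in particular if $\sigma$ is fixed, then $\sre(p)\to\psi(\beta)$.
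\item[(ii)] If $\rho\to\infty$ at any speed and $\pr(R_s=0)=0$ for all $s\ge1$, then $\sre(q)\to\psi(\beta)$.
\item[(iii)] If $\rho\to\rho_0\in(0,\infty)$, then
\begin{equation}
\sre(p)\to\frac1{\log(1+\rho_0\beta)}\,\ex\sum_{i=1}^N\log\frac{1+\rho_0\beta}{1+\rho_0(\beta-X_i)} .
\end{equation}
\end{enumerate}
In cases (i) and (ii), $\Csum=(1+\op(1))A\log\rho$.
\end{theorem}

The condition in (ii) holds if $P$ has a density, or if the powers are equal and $\beta$ is irrational. If $P$ is exponential, then so is $H$ by lack of memory, and $\psi(\beta)=e^{-\beta}$. Equal powers give a very different function.

\begin{proposition}\label{prop:psi}
Let $P\equiv1$.
\begin{enumerate}
\item[(i)] We have $\psi(\beta)\ge1-\beta$. Moreover, $\psi(\beta)=0$ if $\beta>1$, and $\psi(\beta)=1$ if and only if $1/\beta$ is an integer.
\item[(ii)] The function $\psi$ is continuous at every irrational point. At every rational $\beta\le1$, both one-sided limits exist and are strictly smaller than $\psi(\beta)$.
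\item[(iii)] Let $\beta=a/b\le1$ in lowest terms. Define $\pi_j$ by $\sum_{j\ge0}\pi_jz^j=\prod_\zeta(1-z/\zeta)$, where $\zeta$ runs over the roots of $az^{a+b}-(a+b)z^a+b$ with $|\zeta|>1$. Then
\begin{equation}\label{eq:rational}
\psi(\beta)=\pi_{a-1},\qquad
\psi(\beta+)=\pi_a,\qquad
\psi(\beta-)=\frac{a}{a+b}\,\frac{\pi_{a-1}}{\pi_{b-1}} .
\end{equation}
In particular, the left and right limits at $1/b$ are $b/(b+1)$ and $(b-1)/b$.
\end{enumerate}
\end{proposition}

\begin{remark}
At fixed noise power, the capacity per channel grows only like $\log\log A$. The limit in Theorem~\ref{thm:sre}(i) should thus be approached slowly, and it does not conflict with the small networks simulated in \cite{MBML}. Parts (ii) and (iii) describe high and moderate signal-to-noise ratios.
\end{remark}

\section{Learning Dynamics in Large Networks}

Write $v_{k\alpha}=g_{k\alpha}/(\sigma^2+y_\alpha)$ for the marginal utilities. The replicator dynamics of \cite{MBML} are
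\begin{equation}\label{eq:RD}
\dot p_{k\alpha}=p_{k\alpha}\Big(v_{k\alpha}-P_k^{-1}\sum\nolimits_{\alpha'}p_{k\alpha'}v_{k\alpha'}\Big).
\end{equation}
The exponential rate obtained there depends on the channel realization. Since our results hold for all near-equilibria, the standard entropy bound suffices to answer question (c).

\begin{corollary}\label{cor:learning}
Start \eqref{eq:RD} from the uniform profile, and let $t=t(A)\ge\log^3A$. Then $p(t)$ is a near-equilibrium, so Theorem~\ref{thm:local} and Theorem~\ref{thm:sre}(i),(iii) apply to it.
\end{corollary}

\begin{IEEEproof}
The divergence $D(t)=\sum_eq_e\log(q_e/p_e(t))$ is nonnegative and starts at no more than $\sum_kP_k\log A$. Since $v=-\nabla\Phi$, convexity gives $\dot D=\sum_e(p_e-q_e)v_e\le\Phi(q)-\Phi(p)$. Also, $-\dot\Phi$ is a weighted sum of variances of the marginal utilities, so $\Phi(p(t))$ is nonincreasing. Integrating gives $\Phi(p(t))-\Phi(q)\le t^{-1}\sum_kP_k\log A$.
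\end{IEEEproof}

\section{Numerical Examples}

Table~\ref{tab:psi} evaluates \eqref{eq:rational} at several loads. For $\beta=2/3$, the polynomial is $(z-1)^2(2z^3+4z^2+6z+3)$. Discarding the double root and the root near $-0.722$ leaves $\sum_j\pi_jz^j\approx1+0.615z+0.481z^2$.

\begin{table}[h]
\centering
\caption{Limiting efficiency for equal powers}
\label{tab:psi}
\begin{tabular}{c|ccccc}
$\beta$ & $1/3$ & $2/5$ & $1/2$ & $2/3$ & $1$\\\hline
$\psi(\beta-)$ & $0.750$ & $0.673$ & $0.667$ & $0.511$ & $0.500$\\
$\psi(\beta)$ & $1$ & $0.760$ & $1$ & $0.615$ & $1$\\
$\psi(\beta+)$ & $0.667$ & $0.657$ & $0.500$ & $0.481$ & $0$
\end{tabular}
\end{table}

The last column quantifies a Braess-type effect, related to the one studied in \cite{PLD}. Let $\beta<1$ and $\sigma$ be fixed. By Theorem~\ref{thm:sre}, the equilibrium sum rate is asymptotic to $\psi(\beta)A\log\log A$. If the receiver closes $A-K$ channels, without looking at their gains, it becomes asymptotic to $\beta A\log\log A$. For $\beta$ just below one, removing spectrum therefore almost doubles the sum rate.

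\section{Conclusions and Future Directions}

We solved the transportation problem with Gumbel profits exactly, and deduced the equilibrium and its efficiency in large Rayleigh networks. For equal powers and fixed noise, single-user decoding is asymptotically optimal precisely when the number of channels per user is an integer.

Some natural cases lie outside our results. We expect the same limits for other fading laws with exponential tails, but have proved them only for Rayleigh gains. At rational loads and very high signal-to-noise ratios, the powers of order $1/\log A$ in \eqref{eq:local} become relevant, and their law is open. Correlated gains and multiple receive antennas would need new ideas.

\appendices

\section{Exact Solution of the Transportation Problem}
\label{apx:exact}

We first check that \eqref{eq:stack} is a plan. Almost every level that $S$ crosses upwards at step $i$ is next crossed downwards at some step $j$, and $j<i+n$ by periodicity. The right side of \eqref{eq:stack} is the measure of the levels paired in this way. Hence the row sums are correct, and the same argument read backwards gives the column sums.

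Fix a channel $\alpha$, and let $R^\alpha_s$ be the signed mass of the $s$ nodes that precede it. Then \eqref{eq:stack} says that the $s$-th preceding node sends it the amount
\begin{equation}\label{eq:records}
\Big(\min\{R^\alpha_s,m_\alpha\}-\max_{0\le i<s}R^\alpha_i\Big)^+ .
\end{equation}

For generic masses, each cyclic order has exactly one rotation with $S_j>0$ for $0<j<n$. We call such an ordering a \emph{positive word}.

\begin{lemma}\label{lem:coding}
Let the masses be generic.
\begin{enumerate}
\item[(a)] The stack plan of a positive word is supported on a spanning tree, whose edges are indexed by $j=1,\dots,n-1$ as follows. Let $l<j<r$ be the nearest indices at which $S$ is smaller than $S_j$. The $j$-th edge joins $v_{l+1}$ to $v_r$ and carries $S_j-\max\{S_l,S_r\}$. Deleting it separates at most $r-l$ nodes from $v_1$.
\item[(b)] A spanning tree which is the support of a plan arises from exactly $(n-1)\prod_v(d_v-1)!$ positive words.
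\end{enumerate}
\end{lemma}

\begin{IEEEproof}
No flow wraps around the circle, because $S_n=0$ is the minimum. Let $j$ minimize $S_j$ over $0<j<n$. By \eqref{eq:stack}, the link $v_1v_n$ carries $S_j$, and no other link joins the halves $v_1\dots v_j$ and $v_{j+1}\dots v_n$. Subtract $S_j$ from the masses of $v_1$ and $v_n$. Each half is then either a single node of mass zero or a positive word. In the latter case its masses are generic: a proper subset of signed mass zero, or its complement in the half, would avoid the modified node. Again by \eqref{eq:stack}, the plan on each half is the stack plan of that half.

Now split recursively. This produces a spanning tree with one edge for each split. The subword split at $j$ is $v_{l+1}\dots v_r$, which gives the endpoints and flow in (a). By induction, a left half is attached to the rest of the tree only through its first node, and a right half only through its last node. So the part cut off from $v_1$ by the $j$-th edge is one of the two halves of $v_{l+1}\dots v_r$. This proves (a).

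For (b), we show by induction that for each edge $k\alpha$ of the tree $T$, exactly $\prod_v(d_v-1)!$ positive words with support $T$ begin with $k$ and end with $\alpha$. Let $T_k$ and $T_\alpha$ be the components of $T-k\alpha$, with the flow on $k\alpha$ subtracted from both endpoints. By the splitting above, each such word consists of a positive word for $T_k$ that begins with $k$, followed by one for $T_\alpha$ that ends with $\alpha$. Conversely, every such concatenation is positive and has support $T$.

If $d_k>1$, the last node of the first word may be any of the $d_k-1$ neighbors of $k$ in $T_k$. By induction, there are thus $(d_k-1)(d_k-2)!\prod_{v\in T_k\setminus k}(d_v-1)!$ first words. If $d_k=1$, there is one. The same count applies to $T_\alpha$, and the claim follows. The first and last nodes of a positive word are always adjacent, so summing over the $n-1$ edges gives (b).
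\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Distinct vertices of the polytope of plans have distinct values almost surely, which gives uniqueness.

Suppose first that the masses are generic, so that every vertex is supported on a spanning tree. Fix such a tree $T$. The variables $\epsilon_e=e^{-\xi_e}$ are independent standard exponentials. Define $a_k,b_\alpha>0$ by $\epsilon_{k\alpha}=a_kb_\alpha$ on $T$, with $b_{\alpha_0}=1$ for one fixed channel $\alpha_0$. In logarithmic coordinates, this change of variables is the reduced incidence matrix of a tree, so its determinant is $\pm1$.

By complementary slackness, $T$ is optimal if and only if $\epsilon_{k\alpha}\ge a_kb_\alpha$ off $T$. Given $(a,b)$, this has probability $\prod_{k\alpha\notin T}e^{-a_kb_\alpha}$, and the excesses $E_{k\alpha}$ are then independent standard exponentials. On the event that $T$ is optimal, the density of $(\log a,\log b)$ is therefore
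\begin{equation}
\prod_{k\alpha\in T}a_kb_\alpha\ \prod_{k,\alpha}e^{-a_kb_\alpha}
=\exp\Big(-\sum\nolimits_ka_k\sum\nolimits_\alpha b_\alpha\Big)\prod_ka_k^{d_k}\prod_\alpha b_\alpha^{d_\alpha}.
\end{equation}
Adjoin an independent $Z\sim\mathrm{Gamma}(n-1,1)$, whose logarithm has density $Z^{n-1}e^{-Z}/(n-2)!$. Put
\[
G_k=a_k\sum\nolimits_{\alpha'}b_{\alpha'},\qquad
G_\alpha=Zb_\alpha\Big/\sum\nolimits_{\alpha'}b_{\alpha'} .
\]
This substitution also preserves volume in logarithmic coordinates. Since $\sum_kd_k=\sum_\alpha d_\alpha=n-1$, the density of $(\log G_v)_v$ is
\begin{equation}
\frac1{(n-2)!}\prod_vG_v^{d_v}e^{-G_v}.
\end{equation}
Its total mass is \eqref{eq:treelaw}. Normalizing it and using $a_kb_\alpha=G_kG_\alpha/Z$ gives \eqref{eq:duallaw}. There are $(n-1)!$ cyclic orders, so Lemma~\ref{lem:coding}(b) shows that \eqref{eq:treelaw} is also the law of the support of the stack plan. A plan supported on a tree is determined by that tree, which settles the generic case.

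For arbitrary masses $m$, choose generic masses $m'$ so close to $m$ that every nonzero signed mass keeps its sign. All signs are constant along the half-open segment from $m'$ towards $m$. So are the optimal tree $T$ and the tree of each cyclic order, which depend on the masses only through these signs. In the limit, the flow on $T$ is a plan for $m$, and it is optimal by the same dual certificate. The stack plan is continuous in the masses by \eqref{eq:stack}. Hence the two laws agree for $m$ too.
\end{IEEEproof}

We will use the following coupling, valid for all masses. Take the optimal tree $T$ for $m'$, and draw a cyclic order uniformly among those that produce it. This order is uniformly distributed, its stack plan $x$ for $m$ is optimal and vanishes off $T$, and \eqref{eq:duallaw} holds conditionally on $T$.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:value}]
By continuity, we may take generic masses. From \eqref{eq:duallaw}, $\opt=M\log Z-\sum_vm_v\log G_v$. The logarithm of a $\mathrm{Gamma}(d,1)$ variable has mean $\eta_{d-1}-\gamma$, so
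\begin{equation}\label{eq:value1}
\ex\opt=M(\gamma+\eta_{n-2})-\sum\nolimits_vm_v\,\ex\,\eta_{d_v-1}.
\end{equation}
By \eqref{eq:records}, $d_\alpha-1$ is the number of records of $R^\alpha$ below $m_\alpha$. Thus $\eta_{d_\alpha-1}$ is obtained by giving the $i$-th such record the weight $1/i$.

We use Feller's combinatorial lemma \cite[Ch.~XII.6]{Feller}: if $s$ steps have a positive sum, then some number $i\ge1$ of their $s$ cyclic rotations end with a record, and each of these rotations has exactly $i$ records. Averaging over rotations gives
\[
\ex\,\eta_{d_\alpha-1}=\sum_{s=1}^{n-2}\frac1s\,\pr(0<R^\alpha_s<m_\alpha).
\]
The event on the right says that adding $\alpha$ to a random set of $s$ other nodes changes the sign of its signed mass. Reversing the circle gives the same statement for users. Let $S$ be the walk of a uniformly random linear order, with steps $Y_j=S_j-S_{j-1}$. The sum in \eqref{eq:value1} is then
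\[
\sum_{s=1}^{n-2}\frac ns\,\ex\big[|Y_{s+1}|\one\{S_sS_{s+1}<0\}\big]
=\sum_{s=1}^{n-2}\frac n{2s}\,\ex\big[Y_{s+1}(\sgn S_{s+1}-\sgn S_s)\big].
\]
By exchangeability and $S_n=0$, we have $\ex[Y_{s+1}\sgn S_{s+1}]=\mu_{s+1}/(s+1)$ and $\ex[Y_{s+1}\sgn S_s]=-\mu_s/(n-s)$. This gives \eqref{eq:value}.
\end{IEEEproof}

\section{From Optimal Plans to Equilibria}
\label{apx:local}

Put
\[
L=\log A,\qquad m=A^{-1}\sum\nolimits_kP_k=\beta+\Op(A^{-1/2}),\qquad B=\sigma^2+Lm,\qquad\omega=Lm/B .
\]
Since $\rho$ is bounded below, $B=\Op(L)$ and $1/\omega=\Op(1)$. By a union bound, $A^{-3}\le g_e\le3L$ for all links with probability tending to one; we use this without further mention. By Markov's inequality, if $Y_v\ge0$ and $\sum_vY_v=\Op(A\epsilon)$, then $Y_v=\Op(\epsilon)$ at a typical node.

The variables $\xi_e=-\log(-\log(1-e^{-g_e}))$ are independent and standard Gumbel.

\begin{lemma}\label{lem:gains}
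For $L\ge10$,
\begin{equation}\label{eq:gains}
\xi_e\le g_e\le\log(1+e^{\xi_e})\le L\exp\big((\xi_e-L)/L+L^{-2}\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first two bounds follow from $t\le-\log(1-t)\le t/(1-t)$ at $t=e^{-g_e}$. For the last, let $f(\xi)=Le^{\xi/L-1}\ge\xi$. If $\xi\ge L/2$, then $\log(1+e^\xi)\le\xi+e^{-L/2}\le\xi(1+L^{-2})$. If $0\le\xi\le L/2$, then $f(\xi)-\xi\ge L(e^{-1/2}-1/2)\ge1$. If $\xi<0$, then $\log(1+e^\xi)\le e^\xi\le e^{\xi/L}\le f(\xi)$.
\end{IEEEproof}

Conditionally on the budgets, apply the coupling of Appendix~\ref{apx:exact} to these profits, with masses $m_k=P_k$ and $m_\alpha=m$. This yields a plan $x$, which is also a power profile, a tree $T$, and a uniform cyclic order. Define centered prices and slacks by
\begin{equation}
\lambda_k=-\log G_k,\qquad
\lambda_\alpha=-\log(AG_\alpha/Z),\qquad
s_{k\alpha}=L+\lambda_k+\lambda_\alpha-\xi_{k\alpha}.
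\end{equation}
By \eqref{eq:duallaw}, $s_e\ge0$, with equality on $T$. Lemma~\ref{lem:gains} then gives
\begin{equation}\label{eq:treegain}
|g_{k\alpha}-L|\le|\lambda_k|+|\lambda_\alpha|+1\qquad(k\alpha\in T).
\end{equation}
Root $T$ at the first node of the positive word, and let $D_v$ consist of $v$ and its descendants.

\begin{lemma}\label{lem:basis}
The following hold.
\begin{enumerate}
\item[(a)] $\sum_vm_ve^{|\lambda_v|/4}=\Op(A)$.
\item[(b)] For $0<\delta<1$, the expected number of links $e\notin T$ with $s_e\le\delta$ is at most $2\delta n$.
\item[(c)] For a uniformly random edge of $T$, the length $r-l$ in Lemma~\ref{lem:coding} is $\Op(1)$. Hence $|D_v|=\Op(1)$ at a typical node.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) We have $\ex[G_v^{1/2}+G_v^{-1/2}\mid T]\le\sqrt{d_v}+\sqrt\pi\le3d_v$. Also, $\sum_vd_v=2(n-1)$ and $Z/A\to1+\beta$ in probability. Thus $\sum_ve^{|\lambda_v|/2}=\Op(A)$. Now use Cauchy--Schwarz and $\sum_vm_v^2=\Op(A)$.

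(b) Off $T$, the inequality $s_{k\alpha}\le\delta$ means $E_{k\alpha}\le(e^\delta-1)G_kG_\alpha/Z$. Summing the conditional probabilities gives at most $2\delta\sum_kG_k$, whose mean is $2\delta(n-1)$.

(c) The edges of $T$ correspond to all positions on the circle but one. If $r-j>J$, then $S_{j+1},\dots,S_{j+J}\ge S_j$; the weak inequalities allow for the perturbation of the masses. Any $J$ consecutive steps of a uniform order converge in law to independent steps \eqref{eq:walk}. So the expected fraction of such positions has upper limit at most $\pr(R_1,\dots,R_J\ge0)$. Similarly, the bound for $j-l>J$ is $\pr(R_1,\dots,R_J\le0)$. Both tend to zero as $J\to\infty$. Finally, each node other than the root has one parent edge, and Lemma~\ref{lem:coding}(a) bounds $|D_v|$ by the length $r-l$ of that edge.
\end{IEEEproof}

Next, we use the prices $\lambda_v$ to build a dual bound for the game that is accurate to order $A/L^2$.

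\begin{lemma}\label{lem:dual}
If $p$ is a near-equilibrium, then $\sum_ep_e\min\{s_e,1\}=\Op(A/L)$, and $y_\alpha=Lm+\Op(1)$ at a typical channel.
\end{lemma}

\begin{IEEEproof}
Let $F(p)=\sum_\alpha\log(\sigma^2+y_\alpha)=A\log\sigma^2-\Phi(p)$, and put
\[
\Gamma=\sum\nolimits_vm_v\lambda_v=\sum\nolimits_{k,\alpha}x_{k\alpha}(\lambda_k+\lambda_\alpha),
\qquad F_0=A\log B+\frac{\omega\Gamma}{mL}.
\]

\emph{Upper bound.} Set $t_\alpha=(\sigma^2+y_\alpha)e^{-\lambda_\alpha/L}/B$ and $\varphi(t)=t-1-\log t\ge0$. Then
\begin{equation}\label{eq:Fidentity}
F(p)=A\log B+\sum\nolimits_\alpha\big(\lambda_\alpha/L+t_\alpha-1-\varphi(t_\alpha)\big).
\end{equation}
By \eqref{eq:gains}, $g_{k\alpha}e^{-\lambda_\alpha/L}\le Le^{L^{-2}}e^{(\lambda_k-s_{k\alpha})/L}$. Therefore
\[
\sum_\alpha t_\alpha\le(1-\omega)\sum_\alpha e^{-\lambda_\alpha/L}
+\frac\omega m\,e^{L^{-2}}\Big(\sum_kP_ke^{\lambda_k/L}-\Sigma\Big),
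\qquad
\Sigma=\sum_{k,\alpha}p_{k\alpha}e^{\lambda_k/L}\big(1-e^{-s_{k\alpha}/L}\big)\ge0 .
\]
For $L\ge10$, we have $|e^{\pm\lambda/L}-1\mp\lambda/L|\le CL^{-2}e^{|\lambda|/4}$ with an absolute constant $C$. Expand the two sums by means of Lemma~\ref{lem:basis}(a), and substitute in \eqref{eq:Fidentity}. The terms of order $A$ cancel, and those linear in $\lambda$ add up to $\omega\Gamma/(mL)$. We get
\begin{equation}\label{eq:upper}
F(p)\le F_0-\frac\omega m\Sigma-\sum\nolimits_\alpha\varphi(t_\alpha)+\Op(A/L^2).
\end{equation}

\emph{Lower bound.} By Jensen's inequality, $F(x)\ge m^{-1}\sum_ex_e\log(\sigma^2+mg_e)$. For $e=k\alpha\in T$, write $z_e=\lambda_k+\lambda_\alpha$. Lemma~\ref{lem:basis}(a) gives $\sum_ex_ez_e^2=\Op(A)$. If $|\lambda_k|,|\lambda_\alpha|\le L/4$, then $g_e\ge L+z_e$ implies
\[
\log(\sigma^2+mg_e)\ge\log B+\log(1+\omega z_e/L)\ge\log B+\omega z_e/L-z_e^2/L^2 .
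\]
The remaining edges carry total mass $\Op(Ae^{-L/16})$, again by Lemma~\ref{lem:basis}(a). On these edges, $\log(\sigma^2+mg_e)\ge\log B-4L$. Their contribution to $\Gamma$ is $\Op(Ae^{-L/32})$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:lower}
F(x)\ge F_0-\Op(A/L^2).
\end{equation}

\emph{Comparison.} Since $F(p)\ge F(q)-\Op(A/L^2)$ and $F(q)\ge F(x)$, the bounds \eqref{eq:upper} and \eqref{eq:lower} give
\[
\Sigma+\sum\nolimits_\alpha\varphi(t_\alpha)=\Op(A/L^2).
\]
Users with $\lambda_k<-L$ have total budget $\Op(Ae^{-L/4})$. For the others, the coefficient of $p_e$ in $\Sigma$ is at least $\min\{s_e,1\}/(6L)$. This proves the first assertion. At a typical channel, $\varphi(t_\alpha)=\Op(L^{-2})$, so $t_\alpha=1+\Op(1/L)$. Since $\lambda_\alpha=\Op(1)$ and $B=\Op(L)$, we obtain $\sigma^2+y_\alpha=B+\Op(1)$.
\end{IEEEproof}

The next lemma is a quantitative analogue, for our setting, of Aldous's asymptotic essential uniqueness \cite{Aldous}.

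\begin{lemma}\label{lem:stability}
If $p$ is a near-equilibrium, then $\Delta_v=\sum_{e\ni v}|p_e-x_e|=\Op(1/L)$ at a typical node.
\end{lemma}

\begin{IEEEproof}
Let $\ell_v=\sum_{e\ni v}p_e$ be the load of $v$, and let $o_v$ be the part of it carried outside $T$. Fix $\delta\in(0,1)$. By Lemma~\ref{lem:basis}(b), an expected fraction at most $4\delta$ of the nodes meet a link outside $T$ with slack at most $\delta$. By Lemma~\ref{lem:dual}, the sum of $o_v$ over the other nodes is $\delta^{-1}\Op(A/L)$. As $\delta$ is arbitrary, $o_v=\Op(1/L)$ at a typical node.

For users, $\ell_k=m_k$. For channels, \eqref{eq:treegain} gives
\[
|y_\alpha-L\ell_\alpha|\le2Lo_\alpha+\sum\nolimits_kp_{k\alpha}|\lambda_k|+\ell_\alpha(|\lambda_\alpha|+1).
\]
Each term is $\Op(1)$ at a typical channel, because $\sum_kP_k|\lambda_k|=\Op(A)$ and $\sum_\alpha\ell_\alpha=Am$. With Lemma~\ref{lem:dual}, this shows that $\epsilon_v=|\ell_v-m_v|+o_v$ is $\Op(1/L)$ at a typical node.

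The restriction of $p$ to $T$ has marginals within $\epsilon_v$ of $m_v$. For any flow on $T$, the amount on the parent edge of $v$ is, up to sign, the signed sum of the marginals over $D_v$. So $p$ and $x$ differ on that edge by at most $\sum_{w\in D_v}\epsilon_w$. Adding the bounds for the edges to the children of $v$, and the flow outside $T$, gives
\[
\Delta_v\le2\sum\nolimits_{w\in D_v}\epsilon_w .
\]
The sets $D_v$ that contain a given node are nested, so at most $J$ of them have size at most $J$. For typical nodes $v$ and $w$, it follows that
\[
\pr(L\Delta_v>2JC)\le\pr(|D_v|>J)+J\,\pr(L\epsilon_w>C).
\]
Choose $J$ by Lemma~\ref{lem:basis}(c), and then $C$, to make the right side as small as desired.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:local}]
By \eqref{eq:treegain},
\[
\sum_k\Big|\frac{g_{k\alpha}p_{k\alpha}}L-x_{k\alpha}\Big|
\le3\Delta_\alpha+\frac1L\sum_kx_{k\alpha}\big(|\lambda_k|+|\lambda_\alpha|+1\big).
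\]
At a typical channel this is $\Op(1/L)$, by Lemmas~\ref{lem:basis}(a) and~\ref{lem:stability}. It remains to compare $(x_{k\alpha})_k$ with $X$.

The nodes preceding $\alpha$ are sampled without replacement, and distinct users have independent budgets. We may therefore couple a slowly growing number of them with the steps \eqref{eq:walk}, so that types and budgets agree with probability tending to one. On this event, $|R^\alpha_s-R_s|\le s|m-\beta|$. Let $\tau=\Op(1)$ be the first time that $R$ exceeds $\beta$. The entries of $X$ are the nonzero values of
\[
\Big(\min\{R_s,\beta\}-\max_{0\le i<s}R_i\Big)^+,\qquad s\le\tau .
\]
Compare this with \eqref{eq:records}. The two vectors have totals $\beta$ and $m$, so their $\ell^1$ distance is $O(\tau^2|m-\beta|)=\Op(A^{-1/2})$. This proves \eqref{eq:local}. The windows preceding two typical channels are disjoint with probability tending to one, so they can be coupled with independent walks.
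\end{IEEEproof}

\section{The Limiting Efficiency}
\label{apx:sre}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sre}]
For a channel $\alpha$, put $z_k=g_{k\alpha}p_{k\alpha}/L$, $z=\sum_kz_k$ and $z^*=\max_kz_k$. Define
\[
r_\alpha=\sum_k\log\frac{1+\rho z}{1+\rho(z-z_k)},\qquad c_\alpha=\log(1+\rho z).
\]
Then $\sum_ku_k(p)=\sum_\alpha r_\alpha$ and $\Csum=\sum_\alpha c_\alpha+\Op(A/L^2)$. Comparing each term of $r_\alpha$ with the corresponding rate under successive cancellation shows that
\[
0\le r_\alpha\le c_\alpha\le\log(1+\rho)+\log(1+3\ell_\alpha).
\]
Since $\log^2(1+t)\le t$ and the loads average to $m$, the mean square over $\alpha$ of $c_\alpha/\log(1+\rho)$ is $\Op(1)$. Large values can thus be truncated.

Suppose now that $r_\alpha/\log(1+\rho)=f(X)+\op(1)$ at a typical channel, for a bounded function $f$. After truncation, the one- and two-channel statements of Theorem~\ref{thm:local} give the first two moments of the average over $\alpha$. That average therefore converges in probability to $\ex f(X)$. The same reasoning applies to $c_\alpha$, so it suffices to study a typical channel.

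If $\rho\to\rho_0$, then $r_\alpha$ and $c_\alpha$ are Lipschitz functions of $(z_k)$ on bounded sets of $\ell^1$, uniformly in $A$. Part (iii) follows from \eqref{eq:local}.

If $\rho\to\infty$, then $c_\alpha=\log\rho+\Op(1)$, which gives the estimate of $\Csum$. On the event $H<\beta$, the vector $X$ has at least two positive entries, so \eqref{eq:local} gives
\[
r_\alpha\le\sum_k\frac{z_k}{z-z_k}\le\frac z{z-z^*}=\Op(1).
\]
On the event $H\ge\beta$, \eqref{eq:local} gives $z-z^*=\Op(1/L)$. If $\rho=O(L)$, then on this event
\[
r_\alpha\ge c_\alpha-\log\big(1+\rho(z-z^*)\big)=c_\alpha-\Op(1).
\]
Thus $f(X)=\one\{H\ge\beta\}$, which proves (i).

For (ii), take $p=q$. The flow of $x$ on the $j$-th edge of $T$ is at least $\min\{|S_j-S_l|,|S_j-S_r|\}$. By Lemma~\ref{lem:basis}(c) and the assumption $\pr(R_s=0)=0$, the reciprocal of this flow is $\Op(1)$ on a uniformly random edge. By Lemma~\ref{lem:stability}, all but $\op(A)$ of the $n-1$ edges of $T$ are then in the supports of both $x$ and $q$. The support of $q$ is a forest, so it has only $\op(A)$ other links. Hence a typical channel has the same users under $x$ and $q$, with probability tending to one.

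Moreover, $\pr(H=\beta)=0$, since otherwise one more down step would bring the walk to zero with positive probability. On the event $H>\beta$, \eqref{eq:records} shows that $x$ has one user on the channel, with probability tending to one. The same then holds for $q$, so $r_\alpha=c_\alpha$. The bound on the event $H<\beta$ did not restrict $\rho$, and (ii) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:psi}]
(i) The plan $x$ has at most $K+A-1$ links, and every channel has at least one. The expected fraction of channels with two or more is at least $1-\psi(\beta)-o(1)$. Hence $1-\psi(\beta)\le\beta$.

If $\beta>1$, then $H\le1<\beta$. If $1/\beta$ is an integer, then $H$ is a positive multiple of $\beta$. For any other $\beta<1$, taking $\lfloor1/\beta\rfloor$ down steps and then one up step gives $0<H<\beta$.

(ii) After $i$ up steps and $j$ down steps, the walk with parameter $\beta'$ is at $i-j\beta'$. The event defining $\psi(\beta')$ is that $i-(j+1)\beta'\ge0$ at the first time when $i-j\beta'>0$. Choose a horizon by which the walk with parameter $\beta$ has become positive with probability close to one. There are finitely many paths of that length, and their probabilities are continuous in $\beta'$. As $\beta'\to\beta$, each comparison above stabilizes unless it is a tie at $\beta$. For irrational $\beta$ there are no ties, which gives continuity.

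For rational $\beta$, a tie becomes negative when $\beta'>\beta$, and positive when $\beta'<\beta$. Let $\bar H$ be the first nonnegative value among $R_1,R_2,\dots$, and put $\chi=\pr(\bar H=0)$. By the Markov property, $H$ has the law of $\bar H$ conditioned to be positive. Thus
\begin{equation}\label{eq:limits}
\psi(\beta+)=\pr(H>\beta),\qquad
\psi(\beta-)=\pr(\bar H\ge\beta)=(1-\chi)\psi(\beta).
\end{equation}
Let $\beta=a/b\le1$. Taking $b-1$ down steps and then $a$ up steps gives $H=\beta$. Taking $b$ down steps and then $a$ up steps gives $\bar H=0$. Both paths have positive probability, so both limits are strictly below $\psi(\beta)$.

(iii) Let $H^-$ be the first nonpositive value among $R_1,R_2,\dots$. The Wiener--Hopf factorization \cite[Ch.~XII.3]{Feller} reads
\[
1-\frac{az^b+bz^{-a}}{a+b}=\big(1-\ex z^{bH}\big)\big(1-\ex z^{bH^-}\big).
\]
The first factor has no zeros in $|z|<1$, and the second has none in $|z|>1$. Since $a$ and $b$ are coprime, the left side vanishes on the unit circle only at $z=1$. The polynomial
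\[
\frac{1-\ex z^{bH}}{1-z}=\sum\nolimits_{j\ge0}\pr(bH>j)\,z^j
\]
is nonzero at $z=1$ and equals one at $z=0$. Its zeros are thus exactly the roots $\zeta$ in the statement, and $\pi_j=\pr(bH>j)$. Finally, $\bar H=1$ if and only if the first step is up, so $a/(a+b)=(1-\chi)\pi_{b-1}$. Together with \eqref{eq:limits}, this gives \eqref{eq:rational}.

For $a=1$, we have $z^{b+1}-(b+1)z+b=(1-z)^2\sum_{j<b}(b-j)z^j$. Since $\pi_{b-1}>0$, all $b-1$ roots of the last factor are among the $\zeta$. Hence $\pi_j=(b-j)/b$ for $0\le j\le b$, which gives the limits at $1/b$.
\end{IEEEproof}

\end{document}
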